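\documentclass[reqno,10pt]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rmk}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\EQ}{\mathbf{E}_Q}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\curl}{curl}

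\begin{document}

\title[Flow-dictated covers and the sampling rate of data assimilation]{Flow-dictated covers and the sampling rate of data assimilation for the two-dimensional Navier--Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mesh-free interpolant observables allow the density of observations to vary across the domain. We ask how many measurements this freedom saves when the density is chosen by the computed flow. For the two-dimensional Navier--Stokes equations with known viscosity $\nu$ and a known time-independent force of Grashof number $G\geq1$, we construct randomized algorithms that read the velocity at individual points of space-time. With exact readings they synchronize exponentially from any initial guess, and they are stable under small noise. On the torus, the long-time mean number of readings per unit time is $O(\nu G^{4/3})$, with no logarithmic factor. With no-slip walls it is bounded, up to a background rate, by a constant times the energy dissipation rate divided by $\nu^2$. On the torus the exponent $4/3$ is optimal in the following sense: near a Kolmogorov flow, every noise-stable method that amplifies the initial error by a bounded factor needs this rate over a time window of order $(\nu G^{2/3})^{-1}$. A sampling pattern fixed independently of the flow needs a rate of order at least $\nu G^{5/3}$, over a window of order $(\nu G)^{-1}$, to satisfy our error bound.
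\end{abstract}

\maketitle

{\noindent\small\textbf{Keywords:} data assimilation, nudging, 2D Navier--Stokes equations, mesh-free interpolant observables, adaptive observations, synchronization, sampling rate}

\section{Introduction}\label{sect:intro}

A basic problem in the analysis of data assimilation is to determine how much must be measured in order to keep a computed flow close to a real one. The standard test case is the two-dimensional (2D) Navier--Stokes system
\begin{equation}\label{eq:nse}
\partial_tu+(u\cdot\nabla)u=-\nabla p+\nu\Delta u+f,\qquad\nabla\cdot u=0,
\end{equation}
in which the viscosity $\nu$ and the time-independent force $f$ are known and the initial velocity is not. The complexity of the flow is measured by the Grashof number $G$, defined in \eqref{def:G}.

In the algorithm of Azouani, Olson, and Titi \cite{AOT}, an approximating signal $v$ is obtained from
\begin{equation}\label{eq:nudge}
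\partial_tv+(v\cdot\nabla)v=-\nabla q+\nu\Delta v+f-\mu I_h(v-u),\qquad\nabla\cdot v=0,
\end{equation}
where $I_h$ interpolates observations of spacing $h$. On the torus, $v$ synchronizes with $u$ if
\begin{equation}\label{cond:AOT}
h^{-2}\gtrsim\mu/\nu\gtrsim G(1+\log(1+G)),
\end{equation}
in agreement, up to the logarithm, with the Jones--Titi bound on the number of determining nodes \cite{JT}. With no-slip walls and local averages as data, the right-hand side is of order $G^2$. These results use a continuous stream of data from every sensor. Reading such a grid just once per relaxation time $1/\mu$ would cost on the order of $\nu G^2$ readings per unit time on the torus, ignoring logarithms, and $\nu G^4$ with walls. Observations at discrete times are studied in \cite{HOT,FMT,COT}; we know of no synchronization result for such observations with smaller powers of $G$.

Biswas, Brown, and Martinez \cite{BBM} removed the grid. They attach a local interpolant to each member of a cover of the domain, so that the subdivision can follow the data and different regions can be observed at different densities. Their synchronization conditions, however, require every member of the cover to be as small as in \eqref{cond:AOT}. A non-uniform cover is therefore permitted, but it brings no saving. This leads to the question studied here:
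\begin{quote}
\emph{If the computed flow is allowed to dictate the cover, how many measurements are needed?}
\end{quote}
Once the cover may change, the number of sensors is a poor measure of cost, because a small observation window suffices if it sweeps the domain quickly enough \cite{BBJ}. We count \emph{readings} instead. A reading is one value of the velocity at one point and one instant.

We show that on the torus $O(\nu G^{4/3})$ readings per unit time suffice in the long-time mean, for $G\geq1$ (Theorem \ref{thm:A}). The algorithm is randomized and may request a reading at any point. It needs no knowledge of the solution and no closeness of the initial guess, and between readings it solves \eqref{eq:nse} without modification. A simpler algorithm applies with no-slip walls. Apart from a background rate and an initial transient, it takes on average a bounded number of readings each time the flow dissipates an amount $\nu^2$ of energy, which gives a rate of order $\nu G^2$ (Theorem \ref{thm:B}). On the torus we prove two lower bounds, both on finite time windows. The rate $\nu G^{4/3}$ cannot be lowered by any method that is stable under noise and amplifies the initial error by a bounded factor (Theorem \ref{thm:lower}). Moreover, the error bound of Theorem \ref{thm:A} cannot be achieved at that rate if the readings are placed without regard to the flow (Theorem \ref{thm:fixed}).

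Three ideas enter the upper bounds. First, a square is subdivided until a local Reynolds number of $v$ is small. This is a stopping-time construction of the type used by Birman and Solomyak \cite{BS} and by Fefferman and Phong \cite{Fef} in approximation and spectral theory. Second, the times and places of the readings are random, as in the randomized Kaczmarz method \cite{SV}. The expected effect of a reading then enters the error balance exactly, and we never have to estimate how far the error is transported between readings. Third, on the torus we sample velocity differences on every level of the subdivision, in the manner of multilevel Monte Carlo methods \cite{Hei}. We use them both to damp the error and to cancel the resolved part of the term that produces it. Such a cancellation is called output injection in control theory \cite{KI}; here it is what avoids a logarithmic loss.

Randomly placed and moving observers were tested numerically in \cite{FLV}, and an informed choice of the observation window in \cite{BBJ}. State-dependent observation operators were studied for the Lorenz 96 model in \cite{LSSS}, and a solution-dependent determining wavenumber for \eqref{eq:nse} in \cite{CD}. Our rates have counterparts in dynamics. Ruelle \cite{Rue} and Lieb \cite{Lie} bounded the sum of the positive Lyapunov exponents in 2D by a multiple of the energy dissipation rate divided by $\nu^2$. Also, $G^{2/3}$ is, up to a logarithm, the bound of Constantin, Foias, and Temam \cite{CFT} on the attractor dimension on the torus. Theorem \ref{thm:lower} uses the flows with which Liu \cite{Liu} showed that this power is sharp.

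Section \ref{sect:prelim} fixes the functional setting. Section \ref{sect:covers} constructs the covers, the sampled interpolants, and the algorithms. The main results are stated in Section \ref{sect:statements} and proved in Section \ref{sect:proofs}. Appendix \ref{sect:app} contains the count of unstable modes used in the first lower bound.

\section{Mathematical Preliminaries}\label{sect:prelim}

The domain $\Omega$ is either the torus $\T^2=[0,2\pi)^2$, on which velocity fields are mean-free, or a smooth domain with closure in $(0,2\pi)^2$, on whose boundary they vanish. Every smooth bounded domain is of the second kind after translation and rescaling. In that case fields are extended by zero to $[0,2\pi)^2$. Let $H$ and $V$ be the usual solenoidal subspaces of $L^2$ and $H^1$, with norms $\nm{\phi}_H=\nm{\phi}$ and $\nm{\phi}_V=\nm{\nabla\phi}$. Here $\nm{\cdot}$ and $(\cdot,\cdot)$ denote the $L^2$ norm and inner product, and $\nm{\cdot}_Q$ will denote the norm of $L^2(Q)$. Let $P$ be the orthogonal projection onto $H$, let $A=-P\Delta$, and let $\lambda_1$ be the first eigenvalue of $A$, so that $\lambda_1=1$ on $\T^2$. For $f\in H$, set
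\begin{equation}\label{def:G}
G=\frac{\nm{f}}{\nu^2\lambda_1}.
\end{equation}
The letters $c,C$ denote positive absolute constants. The following facts are classical; see \cite{CF}.

\begin{Prop}\label{prop:nse}
For $u_0,f\in H$, \eqref{eq:nse} has a unique solution $u(t)=S(t)u_0$ in $C([0,\infty);H)\cap L^2_{loc}([0,\infty);V)$. It is continuous from $(0,\infty)$ into $D(A)\subset C(\bar\Omega)$, and
\begin{equation}\label{est:energy}
\nu\int_0^t\nm{\nabla u}^2ds\leq\nm{u_0}^2+\nu^3\lambda_1G^2t.
\end{equation}
If $\Omega=\T^2$, then $u_0\mapsto u$ is continuous from $V$ to $C([0,T];V)\cap L^2(0,T;D(A))$ for every $T$, and
\begin{equation}\label{est:enstrophy}
\nu\int_0^t\nm{\Delta u}^2ds\leq\nm{\nabla u_0}^2+\nu^3G^2t.
\end{equation}
In particular, steady solutions on $\T^2$ satisfy $\nm{\Delta u}\leq\nu G$.
\end{Prop}

If $u$ and $v$ both solve \eqref{eq:nse}, then $w=v-u$ satisfies
\begin{equation}\label{eq:w:L2}
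\frac{d}{dt}\nm{w}^2=-2\nu\nm{\nabla w}^2-2((w\cdot\nabla)v,w).
\end{equation}
On $\T^2$, write $\omega=\curl v$ and $\xi=\curl w$. Then $\nm{\xi}=\nm{\nabla w}$, $\nm{\nabla^2w}=\nm{\Delta w}$, and $|\nabla\omega|=|\Delta v|$ pointwise. Since $\partial_t\xi+u\cdot\nabla\xi+w\cdot\nabla\omega=\nu\Delta\xi$, we have
\begin{equation}\label{eq:w:H1}
\frac{d}{dt}\nm{\nabla w}^2=-2\nu\nm{\Delta w}^2-2(w\cdot\nabla\omega,\xi).
\end{equation}
In both identities the coefficient of the production term involves only $v$. This is why the cover can be computed without knowing $u$. For $g\in L^2(\T^2)$, we denote by $\curl^{-1}g$ the element of $V$ whose curl is $g$ minus its mean. Thus
\begin{equation}\label{eq:BS}
(\nabla\curl^{-1}g,\nabla w)=(g,\xi),\qquad\nm{\nabla\curl^{-1}g}\leq\nm{g}.
\end{equation}

A \emph{dyadic square} is a half-open square obtained from the \emph{root} $[0,2\pi)^2$ by repeated division into four equal \emph{children}. We write $h_Q$ for the side of $Q$ and $\av{\phi}{Q}$ for the mean of $\phi$ over $Q$. The dyadic maximal function $\MM g(x)=\sup_{Q\ni x}\av{|g|}{Q}$ is of weak type $(1,1)$, and consequently
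\begin{equation}\label{est:max}
\int(\MM g)^{2/3}dx\leq C\nm{g}_{L^1}^{2/3},\qquad\int(\MM g)^{4/3}dx\leq C\int|g|^{4/3}dx,
\end{equation}
where the integrals are over the root.

Lastly, we recall the instability of the Kolmogorov flow $(R\sin x_2,0)$ with unit viscosity. Its linearized vorticity operator is $\Delta-R\sin x_2\,\partial_1(1+\Delta^{-1})$.

\begin{Thm}[Meshalkin--Sinai \cite{MS}]\label{thm:MS}
There are $R>0$ and $\alpha\in(0,1)$ for which this operator has an eigenvalue of positive real part with an eigenfunction $e^{i\alpha x_1}\varphi(x_2)$, where $\varphi$ is smooth and $2\pi$-periodic.
\end{Thm}

\section{Flow-Dictated Covers and Sampled Interpolant Operators}\label{sect:covers}

We begin with the local estimates. For a square $Q$ with children $Q_1,\dots,Q_4$, let
\[
D_Q\phi=\sum_{i=1}^4\big(\av{\phi}{Q_i}-\av{\phi}{Q}\big)\chi_{Q_i}.
\]
These are the Haar projections. They are mutually orthogonal in $L^2$, and $\av{\phi}{Q}+D_Q\phi$ is the volume element interpolant of $\phi$ on the children of $Q$.

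\begin{Lem}\label{lem:local}
There is an absolute constant $c_1\geq1$ such that for every square $Q$ and every $\phi\in H^1(Q)^2$,
\begin{equation}\label{est:loc:H1}
\nm{\phi-\av{\phi}{Q}}_Q\leq\frac{h_Q}{\pi}\nm{\nabla\phi}_Q,\qquad
\av{|\phi|^6}{Q}^{1/3}\leq c_1\big(\nm{\nabla\phi}_Q^2+|\av{\phi}{Q}|^2\big),
\end{equation}
and, if $\phi\in H^2(Q)^2$,
\begin{equation}\label{est:loc:H2}
\nm{\phi-\av{\phi}{Q}}_{L^\infty(Q)}^2+\nm{\nabla\phi}_Q^2\leq c_1\big(h_Q^{-2}\nm{D_Q\phi}^2+h_Q^2\nm{\nabla^2\phi}_Q^2\big).
\end{equation}
\end{Lem}

\begin{proof}
By scaling we may take $h_Q=1$. Then \eqref{est:loc:H1} consists of the Poincar\'e and Sobolev inequalities. For \eqref{est:loc:H2}, choose an affine $\ell$ with $\nm{\phi-\ell}_{H^2(Q)}\leq C\nm{\nabla^2\phi}_Q$. A direct computation gives $\nm{D_Q\ell}=|\nabla\ell|/4$, so $|\nabla\ell|\leq4\nm{D_Q\phi}+C\nm{\nabla^2\phi}_Q$. Now write $\phi=\ell+(\phi-\ell)$ and use $H^2(Q)\subset L^\infty(Q)$.
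\end{proof}

For the rest of the paper we fix
\[
K=6c_1,\qquad\theta=\frac1{4c_1}.
\]
The only free parameter is a length $h\in(0,\pi]$, which bounds the size of the cells and sets the speed of convergence. It need not be small.

\begin{Def}\label{def:cover}
Let $v\in D(A)$, and let $(k,p,g)$ be one of the triples
\[
\textbf{Rule A}\ (\Omega=\T^2):\quad(3,\,2,\,|\Delta v|),\qquad\qquad\textbf{Rule B}:\quad(2,\,3/2,\,|\nabla v|).
\]
For a dyadic square $Q$, set
\[
m_Q=\nu h^{-k}+K\max_{Q'\supseteq Q}\av{g^p}{Q'}^{1/p},
\]
the maximum being over dyadic squares. Starting from the root, divide a square $Q$ into its children whenever $h_Q^km_Q>\nu$. The \textbf{tree} $\TT=\TT(v)$ consists of all squares that occur. The undivided ones are called \textbf{cells}, and they form the \textbf{cover dictated by $v$}, denoted by $\QQ=\QQ(v)$.
\end{Def}

The ratio $h_Q^km_Q/\nu$ plays the role of a local Reynolds number. The tree is finite, because $m_Q\leq\nu h^{-k}+Kh_Q^{-2/p}\nm{g}_{L^p}$ and $k>2/p$. Hence the cells partition the root. Observe also that $m_Q\geq m_{Q'}$ when $Q\subseteq Q'$.

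\begin{Lem}\label{lem:count}
Under either rule,
\begin{equation}\label{est:cells}
h_Q\leq h\ \text{ and }\ h_Q^km_Q\leq\nu\quad\text{for }Q\in\QQ,\qquad h_Q^km_Q>2^{-k}\nu\quad\text{for }Q\in\TT.
\end{equation}
Moreover,
\begin{align}
\sum_{Q\in\TT}h_Qm_Q&\leq C\nu\Big[h^{-4}+\big(\nm{\Delta v}/\nu\big)^{4/3}\Big]&&\text{under Rule A},\label{est:count:A}\\
\sum_{Q\in\QQ}\nu h_Q^{-2}&\leq C\nu\Big[h^{-4}+\big(\nm{\nabla v}/\nu\big)^2\Big]&&\text{under Rule B}.\label{est:count:B}
\end{align}
\end{Lem}

\begin{proof}
A cell satisfies $\nu(h_Q/h)^k\leq h_Q^km_Q\leq\nu$. The root is divided since $h\leq\pi$. Every other $Q\in\TT$ has a divided parent $Q'$, so $(2h_Q)^km_Q\geq h_{Q'}^km_{Q'}>\nu$. This proves \eqref{est:cells}.

Let $m(x)=\nu h^{-k}+K(\MM(g^p)(x))^{1/p}$. If $x\in Q\in\TT$, then $m_Q\leq m(x)$, and therefore $h_Q^{-1}\leq2(m(x)/\nu)^{1/k}$. Under Rule A, summing a geometric series gives
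\[
\sum_{Q\in\TT}h_Qm_Q=\int\sum_{Q\in\TT,\,Q\ni x}\frac{m_Q}{h_Q}\,dx\leq4\nu^{-1/3}\int m^{4/3}dx,
\]
and the first inequality in \eqref{est:max}, applied to $|\Delta v|^2$, yields \eqref{est:count:A}. Under Rule B,
\[
\sum_{Q\in\QQ}h_Q^{-2}=\sum_{Q\in\QQ}\int_Qh_Q^{-4}dx\leq16\nu^{-2}\int m^2dx,
\]
and the second inequality in \eqref{est:max}, applied to $|\nabla v|^{3/2}$, yields \eqref{est:count:B}.
\end{proof}

We now describe the data. A \textbf{reading} at $(x,t)$ is the vector $y=u(x,t)+\zeta$. The errors $\zeta$ of different readings are identically distributed, and independent of each other and of the randomness used by the algorithm. They satisfy $\E\zeta=0$ and $\E|\zeta|^2\leq\sigma^2$. The case $\sigma=0$ is that of exact readings.

\begin{Def}\label{def:J}
Given a square $Q\subseteq\T^2$, draw a point $x_i$ uniformly from each child $Q_i$, take a reading $y_i$ there, and put $d_i=v(x_i)-y_i$. The \textbf{sampled local interpolant} of the error is
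\[
J_Q=\sum_{i=1}^4(d_i-\bar d)\chi_{Q_i},\qquad\bar d=\frac14\sum_{i=1}^4d_i.
\]
\end{Def}

We write $\EQ$ for the expectation over the points and the reading errors, with $u$, $v$, and $Q$ held fixed.

\begin{Lem}\label{lem:J}
The field $J_Q$ has mean zero on $Q$, and $\nm{J_Q}_{L^\infty}\leq2h_Q^{-1}\nm{J_Q}$. With $w=v-u$,
\[
\EQ J_Q=D_Qw,\qquad\EQ\nm{J_Q}^2\leq\nm{w-\av{w}{Q}}_Q^2+h_Q^2\sigma^2.
\]
\end{Lem}

\begin{proof}
The first two claims hold because $J_Q$ is constant on four squares of area $h_Q^2/4$, with values summing to zero. The third follows from $\EQ d_i=\av{w}{Q_i}$. For the last, use $\sum_i|d_i-\bar d|^2\leq\sum_i|d_i-\av{w}{Q}|^2$ and $\EQ|d_i-\av{w}{Q}|^2\leq\av{|w-\av{w}{Q}|^2}{Q_i}+\sigma^2$.
\end{proof}

\subsection{The algorithms}\label{sect:alg}
Each algorithm assigns a rate $\gamma_Q=\gamma_Q(v)$ to finitely many squares, and specifies an update $v\mapsto v^+$ to be made when $Q$ is selected.

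\subsubsection*{Algorithm A (torus)} Use Rule A. For every $Q\in\TT(v)$, put $\mu_Q=h_Qm_Q$ and $\gamma_Q=\mu_Q/\theta$. When $Q$ is selected, form $J_Q$ from four readings and set
\begin{equation}\label{def:A}
v^+=v+\theta Z_Q,\qquad Z_Q=-h_Q^{-2}A^{-1}PJ_Q+\mu_Q^{-1}\curl^{-1}(J_Q\cdot\nabla\omega),\qquad\omega=\curl v.
\end{equation}
The first term of $Z_Q$ nudges $v$ toward the data. The second corrects the velocity that transports the computed vorticity. Note that $v^+\in V$.

\subsubsection*{Algorithm B (walls or torus)} Use Rule B. For every cell $Q\in\QQ(v)$, put $\gamma_Q=2\nu h_Q^{-2}$. When $Q$ is selected, draw one point $x$ uniformly from $Q$. If $x\in\Omega$, take a reading $y$ there and put $d=v(x)-y$; otherwise put $d=0$. Set
\begin{equation}\label{def:B}
v^+=v-\tfrac12P(d\,\chi_{Q\cap\Omega})\in H.
\end{equation}

\subsubsection*{Timing} In both cases let $\Gamma(v)=\sum_Q\gamma_Q(v)$, and let $e_1,e_2,\dots$ be independent exponential random variables of mean one. Put $\tau_0=0$ and $v(0)=v_0$. Given $\tau_n$ and $v(\tau_n)$, let $v(t)=S(t-\tau_n)v(\tau_n)$ until the time $\tau_{n+1}$ defined by
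\begin{equation}\label{def:clock}
\int_{\tau_n}^{\tau_{n+1}}\Gamma(v(t))\,dt=e_{n+1}.
\end{equation}
At that time select $Q$ with probability $\gamma_Q/\Gamma$ and apply the update, all quantities being evaluated at $v(\tau_{n+1}-)$.

We take $v_0\in V$ in Algorithm A and $v_0\in H$ in Algorithm B. The integrand in \eqref{def:clock} is bounded below by a positive constant, and it is locally integrable by Lemma \ref{lem:count} and Proposition \ref{prop:nse}. Hence $\tau_n<\tau_{n+1}<\infty$ and $v(\tau_{n+1}-)\in D(A)$ almost surely, so every step is well defined. The pair $(u,v)$ is a right-continuous, piecewise deterministic Markov process in the sense of \cite{Dav}. That $\tau_n\to\infty$ is part of the theorems below. We denote by $N(t)$ the number of readings taken in $[0,t]$.

\begin{Rmk}
The number $\mu_Q$ is a local nudging parameter. By \eqref{est:cells}, every cell satisfies $1/8<\mu_Qh_Q^2/\nu\leq1$. Thus the usual restriction on $\mu h^2/\nu$ is saturated cell by cell, whereas \cite{BBM} uses one value of $\mu$ for the whole cover. We do not need the smooth partition of unity of \cite{BBM}, because we measure the error only in $L^2$ or $H^1$.
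\end{Rmk}

\section{Statements of Main Results}\label{sect:statements}

Throughout this section, $\mu=\nu/(16c_1h^2)$. Our first theorem concerns the periodic case.

\begin{Thm}\label{thm:A}
There are absolute constants $c_0,C>0$ with the following property. Let $\Omega=\T^2$, $f\in H$, $u_0,v_0\in V$, $h\in(0,\pi]$, and $0\leq\sigma\leq c_0\nu/h$. Let $u=S(\cdot)u_0$ and
\[
\Lambda(t)=\nu\Big[h^{-4}+\big(\nm{\Delta u(t)}/\nu\big)^{4/3}\Big].
\]
Then Algorithm A is almost surely defined for all $t\geq0$, and $w=v-u$ satisfies
\begin{align}
\E\nm{\nabla w(t)}^2&\leq e^{-\mu t}\nm{\nabla w(0)}^2+C\sigma^2\int_0^te^{-\mu(t-s)}\Lambda(s)\,ds,\label{est:A:err}\\
\E N(t)&\leq C\int_0^t\Lambda(s)\,ds+C\nu^{-2}h^2\nm{\nabla w(0)}^2.\label{est:A:N}
\end{align}
In particular,
\begin{equation}\label{est:A:rate}
\limsup_{t\to\infty}\frac{\E N(t)}{t}\leq C\nu\big(h^{-4}+G^{4/3}\big).
\end{equation}
If $\sigma=0$, then \eqref{est:A:rate} also holds almost surely with $N(t)$ in place of $\E N(t)$, and for every $M\geq1$,
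\begin{equation}\label{est:A:path}
\Prob\Big(\nm{\nabla w(t)}\leq Me^{-\mu t/2}\nm{\nabla w(0)}\ \text{ for all }t\geq0\Big)\geq1-M^{-2}.
\end{equation}
\end{Thm}

The second theorem allows walls. Its constants do not depend on the shape of the domain.

\begin{Thm}\label{thm:B}
There are absolute constants $c_0,C>0$ with the following property. Let $\Omega$ be either kind of domain from Section \ref{sect:prelim}, and let $f,u_0,v_0\in H$, $h\in(0,\pi]$, and $0\leq\sigma\leq c_0\nu/h$. Let $u=S(\cdot)u_0$ and
\[
\Lambda(t)=\nu h^{-4}+\nu^{-1}\nm{\nabla u(t)}^2.
\]
Then Algorithm B is almost surely defined for all $t\geq0$, and
\begin{align}
\E\nm{w(t)}^2&\leq e^{-\mu t}\nm{w(0)}^2+Ch^2\sigma^2\int_0^te^{-\mu(t-s)}\Lambda(s)\,ds,\label{est:B:err}\\
\E N(t)&\leq C\nu h^{-4}t+\frac{C}{\nu^2}\Big(\nu\int_0^t\nm{\nabla u}^2ds+\nm{w(0)}^2\Big).\label{est:B:N}
\end{align}
In particular, $\limsup_{t\to\infty}\E N(t)/t\leq C\nu(h^{-4}+\lambda_1G^2)$. If $\sigma=0$, this bound also holds almost surely for $N(t)/t$, and \eqref{est:A:path} holds with $\nm{w}$ in place of $\nm{\nabla w}$.
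\end{Thm}

To state the lower bounds we must specify the competing methods. From now on in this section $\Omega=\T^2$, and the reading errors are Gaussian with covariance $\frac12\sigma^2I$.

\begin{Def}\label{def:track}
A \textbf{strategy} on $[0,T]$ takes readings at points $(x_j,t_j)\in\T^2\times[0,T]$, stops after some number $N$ of them, and returns a field $\hat v$. Each point, the decision to stop, and $\hat v$ are measurable functions of the readings already obtained and of an independent random seed.

Let $\bar u$ be a steady solution, $X\in\{H,V\}$, $M\geq1$, and $0<B<\infty$. We say that $\bar u$ is \textbf{$(M,B)$-trackable in $X$ on $[0,T]$ with $\bar N$ readings} if there is $\rho>0$ such that, for each $\sigma\in(0,\rho)$, some strategy satisfies
\begin{equation}\label{def:track:eq}
\E N\leq\bar N,\qquad\E\nm{\hat v-u(T)}_X^2\leq M^2\nm{u_0-\bar u}_X^2+B\sigma^2
\end{equation}
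for all $u_0$ with $\nm{u_0-\bar u}_V\leq\rho$. The strategy may depend on $\nu,f,\bar u,\sigma$, but not on $u_0$.
\end{Def}

Strategies may be nonlinear and adaptive, may have unlimited memory, and need not take their readings in chronological order. A bound on the amplification of the initial error is also imposed in the theory of observation over channels of finite capacity \cite{MP}.

\begin{Cor}\label{cor:track}
Let $G\geq1$ and $T>0$. Every steady solution $\bar u$ with Grashof number at most $G$ is $(1,B)$-trackable in $V$ on $[0,T]$ with $\bar N$ readings, where $B=\bar N=C\nu G^{4/3}T$. The same is true in $H$ with $B=\bar N=C(\nu+\nu^{-1}\nm{\nabla\bar u}^2)T$.
\end{Cor}

The third theorem shows that both counts in Corollary \ref{cor:track} are optimal up to a constant factor.

\begin{Thm}\label{thm:lower}
There are absolute constants $R,\lambda_0,c>0$ such that the following holds for all sufficiently large integers $s$. Consider the steady solution $\bar u_s=(\nu Rs\sin(sx_2),0)$ with force $f=\nu s^2\bar u_s$, for which $G=\sqrt2\pi Rs^3$ and $\nm{\nabla\bar u_s}^2=2\pi^2R^2\nu^2s^4$. Let $M\geq1$ and $T=\log(44M)/(\lambda_0\nu s^2)$. If $\bar u_s$ is $(M,B)$-trackable in $H$ or in $V$ on $[0,T]$ with $\bar N$ readings, for some finite $B$, then
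\[
\bar N\geq cG^{2/3}\qquad\text{and}\qquad\frac{\bar N}{T}\geq\frac{c\,\nu G^{4/3}}{\log(44M)}.
\]
\end{Thm}

The last theorem shows that the dependence of the sampling on the flow cannot be dispensed with. A \textbf{prescribed pattern} on $[0,T]$ is a random finite family of points $(x_j,t_j)_{j\leq N}$ with a fixed law, independent of the reading errors. A uniform grid read at regular intervals is an example.

\begin{Thm}\label{thm:fixed}
There are absolute constants $c,c'>0$ such that the following holds for all sufficiently large $G$, with $T=c'/(\nu G)$. Suppose that every steady solution with Grashof number at most $G$ is $(1,B)$-trackable in $V$ on $[0,T]$ by strategies that all use the same prescribed pattern. Then $B\,\E N\geq cG$. In particular, for the value of $B$ in the first part of Corollary \ref{cor:track}, $\E N/T$ is at least an absolute constant times $\nu G^{5/3}$.
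\end{Thm}

\begin{Rmk}
The choice $h=\pi$ in Theorem \ref{thm:A} involves no tuning. For $G\geq1$, the choice $h=G^{-1/3}$ changes \eqref{est:A:rate} only by a constant factor and gives $\mu=c\nu G^{2/3}$. Each relaxation time then costs $O(G^{2/3})$ readings in the long-time mean. By \eqref{est:A:err}, the long-time mean of $\E\nm{\nabla w}^2$ is at most $C\sigma^2G^{2/3}$, provided that $\sigma\leq c_0\nu G^{1/3}$.
\end{Rmk}

\begin{Rmk}
Theorems \ref{thm:lower} and \ref{thm:fixed} concern finite windows. They do not exclude a smaller long-time mean rate for methods that allow large transient errors or concentrate their readings in bursts. We do not claim that the exponent $5/3$ is sharp, or that $G^2$ is sharp with walls. Our cost counts readings only, and not the computation or the travel of sensors. We do not know whether a deterministic algorithm attains the same rates.
\end{Rmk}

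\section{Proofs of Main Results}\label{sect:proofs}

To treat the two algorithms together, define
\begin{align*}
\EE&=h^2\nm{\nabla w}^2,&\DD&=h^2\Big(\nu\nm{\Delta w}^2+\sum_{Q\in\TT}\mu_Qh_Q^{-2}\nm{D_Qw}^2\Big)&&\text{for Algorithm A},\\
\EE&=\nm{w}^2,&\DD&=\nu\nm{\nabla w}^2+\nu\sum_{Q\in\QQ}|\av{w}{Q}|^2&&\text{for Algorithm B}.
\end{align*}
Let $\dot\EE$ be the derivative of $\EE$ between updates, given by \eqref{eq:w:H1} or \eqref{eq:w:L2}, and let $\EE^+$ be its value after an update. The expected rate of change of $\EE$ is
\[
\LL\EE=\dot\EE+\sum_Q\gamma_Q\big(\EQ\EE^+-\EE\big).
\]
The following deterministic estimate is the main step. We prove it separately for each algorithm.

\begin{Lem}\label{lem:drift}
For either algorithm and all $u,v\in D(A)$,
\begin{equation}\label{est:drift}
\LL\EE\leq-\DD+h^2\sigma^2\Gamma,\qquad\DD\geq2\mu\EE.
\end{equation}
\end{Lem}

\subsection{The enstrophy balance: Proof of Lemma \ref{lem:drift} for Algorithm A}
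Put $b_Q=\mu_Qh_Q^{-2}=m_Q/h_Q$ and $\DD_0=h^{-2}\DD$. On a cell we have $\mu_Qh_Q^2\leq\nu$, so \eqref{est:loc:H2} gives
\begin{equation}\label{est:cell}
\mu_Q\Big(\nm{w-\av{w}{Q}}_{L^\infty(Q)}^2+\nm{\nabla w}_Q^2\Big)\leq c_1\Big(b_Q\nm{D_Qw}^2+\nu\nm{\nabla^2w}_Q^2\Big),\qquad Q\in\QQ.
\end{equation}
The right-hand sides sum to at most $c_1\DD_0$. Since $\mu_Q\geq\nu/(8h^2)$ on cells by \eqref{est:cells}, it follows that $\DD_0\geq2\mu\nm{\nabla w}^2$. This is the second inequality in \eqref{est:drift}.

Next we compute the effect of one update. Because $J_Q$ is supported in $Q$ and has mean zero, \eqref{est:loc:H1} gives
\[
\nm{\nabla A^{-1}PJ_Q}=\sup_{\phi\in V,\ \nm{\nabla\phi}=1}\big(J_Q,\phi-\av{\phi}{Q}\big)\leq\frac{h_Q}{\pi}\nm{J_Q}.
\]
By the definition of $m_Q$,
\begin{equation}\label{est:omega}
\nm{\nabla\omega}_Q=\nm{\Delta v}_Q\leq\mu_Q/K,\qquad Q\in\TT.
\end{equation}
Together with \eqref{eq:BS} and Lemma \ref{lem:J}, these bounds yield
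\[
\nm{\nabla Z_Q}\leq\Big(\frac1\pi+\frac2K\Big)h_Q^{-1}\nm{J_Q}\leq h_Q^{-1}\nm{J_Q}.
\]
Since $Z_Q$ is linear in $J_Q$ and $D_Q$ is an orthogonal projection, we also have
\[
\EQ(\nabla Z_Q,\nabla w)=-h_Q^{-2}\nm{D_Qw}^2+\mu_Q^{-1}(D_Qw\cdot\nabla\omega,\xi).
\]
Now expand $\nm{\nabla(w+\theta Z_Q)}^2$, multiply by $\gamma_Q=\mu_Q/\theta$, sum over the tree, and add \eqref{eq:w:H1}. With $Iw=\sum_{Q\in\TT}D_Qw$, the result is
\begin{equation}\label{est:A:split}
h^{-2}\LL\EE\leq-2\DD_0+\mathrm{I}+\mathrm{II}+\theta^2\sigma^2\Gamma,
\end{equation}
where
\[
\mathrm{I}=-2\big((w-Iw)\cdot\nabla\omega,\xi\big),\qquad\mathrm{II}=\theta\sum_{Q\in\TT}b_Q\nm{w-\av{w}{Q}}_Q^2.
\]
The term $\mathrm{I}$ is the unresolved production of error, and $\mathrm{II}$ is the cost of sampling.

To estimate $\mathrm{I}$, note that the sum defining $Iw$ telescopes. As $w$ is mean-free, $Iw=\av{w}{Q_i}$ on each child $Q_i$ of a cell $Q$. Hence $|w-Iw|\leq2\nm{w-\av{w}{Q}}_{L^\infty(Q)}$ on $Q$. Using $|\xi|\leq\sqrt2|\nabla w|$, \eqref{est:omega}, and \eqref{est:cell}, we obtain
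\[
|\mathrm{I}|\leq\frac{4\sqrt2}{K}\sum_{Q\in\QQ}\mu_Q\nm{w-\av{w}{Q}}_{L^\infty(Q)}\nm{\nabla w}_Q\leq\frac{2\sqrt2\,c_1}{K}\DD_0\leq\frac12\DD_0.
\]

To estimate $\mathrm{II}$, we use orthogonality. For $Q\in\TT$,
\[
\nm{w-\av{w}{Q}}_Q^2=\sum_{\substack{Q'\in\TT\setminus\QQ\\Q'\subseteq Q}}\nm{D_{Q'}w}^2+\sum_{\substack{Q'\in\QQ\\Q'\subseteq Q}}\nm{w-\av{w}{Q'}}_{Q'}^2.
\]
On passing from a square to its parent, $m_Q$ does not increase and $h_Q$ doubles. Therefore $\sum_{Q\supseteq Q'}b_Q\leq2b_{Q'}$. Exchanging the order of summation and applying \eqref{est:cell} on the cells, we find
\[
\mathrm{II}\leq2\theta\sum_{Q'\in\TT\setminus\QQ}b_{Q'}\nm{D_{Q'}w}^2+2\theta\sum_{Q'\in\QQ}\mu_{Q'}\nm{w-\av{w}{Q'}}_{L^\infty(Q')}^2\leq2\theta c_1\DD_0=\frac12\DD_0.
\]
Inserting both estimates in \eqref{est:A:split} completes the proof.\qed

\subsection{The energy balance: Proof of Lemma \ref{lem:drift} for Algorithm B}
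For a cell $Q$, let $\DD_Q=\nu(\nm{\nabla w}_Q^2+|\av{w}{Q}|^2)$, so that $\DD=\sum_Q\DD_Q$. The zero extension of $w$ belongs to $H^1(Q)$ even when $Q$ meets the boundary. Thus \eqref{est:loc:H1} gives $\nu h_Q^{-2}\nm{w}_Q^2\leq\DD_Q$, and in particular $\DD\geq\nu h^{-2}\EE\geq2\mu\EE$. By H\"older's inequality, \eqref{est:loc:H1}, and \eqref{est:cells},
\[
\int_Q|\nabla v||w|^2dx\leq h_Q^2\av{|\nabla v|^{3/2}}{Q}^{2/3}\av{|w|^6}{Q}^{1/3}\leq\frac{c_1}{K}\DD_Q=\frac16\DD_Q.
\]
Hence $\dot\EE\leq-2\nu\nm{\nabla w}^2+\frac13\DD$ by \eqref{eq:w:L2}.

In \eqref{def:B} we have $\EQ d=\av{w}{Q}$ and $\EQ|d|^2\leq h_Q^{-2}\nm{w}_Q^2+\sigma^2$. Since $P$ is an orthogonal projection and $Pw=w$,
\[
\EQ\EE^+-\EE\leq-h_Q^2|\av{w}{Q}|^2+\tfrac14\big(\nm{w}_Q^2+h_Q^2\sigma^2\big).
\]
Multiplying by $\gamma_Q=2\nu h_Q^{-2}$ and summing, we arrive at $\LL\EE\leq(-2+\frac13+\frac12)\DD+\frac14h^2\sigma^2\Gamma$.\qed

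\subsection{Synchronization and the number of readings}

\begin{proof}[Proof of Theorems \ref{thm:A} and \ref{thm:B}]
Insert $v=u+w$ in Lemma \ref{lem:count}. For Algorithm A, use also $z^{4/3}\leq h^{-4}+h^2z^2$ with $z=\nm{\Delta w}/\nu$. In both cases we obtain
\begin{equation}\label{est:Gamma}
\Gamma\leq c_2\big(\Lambda+\nu^{-2}\DD\big),
\end{equation}
where $c_2$ is absolute and $\Lambda$ is the function in the corresponding theorem. Let $c_0=(2c_2)^{-1/2}$ and $\beta(t)=c_2h^2\sigma^2\Lambda(t)$. The function $\beta$ is deterministic and locally integrable. Lemma \ref{lem:drift}, \eqref{est:Gamma}, and $\sigma h\leq c_0\nu$ give
\begin{equation}\label{est:gen}
\LL\EE+\lambda\EE+F\leq\beta\qquad\text{for}\quad(\lambda,F)=(0,\tfrac12\DD)\quad\text{and for}\quad(\lambda,F)=(\mu,0).
\end{equation}

We integrate this inequality one update at a time. Fix $t>0$, let $\mathcal F_n$ be the history up to and including the $n$th update, and set
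\[
Y_n=e^{\lambda(t\wedge\tau_n)}\EE(t\wedge\tau_n)+\int_0^{t\wedge\tau_n}e^{\lambda s}(F-\beta)\,ds.
\]
These variables are bounded below by a constant. On $\{\tau_n\geq t\}$ we have $Y_{n+1}=Y_n$. On $\{\tau_n<t\}$, condition on $\mathcal F_n$ and let $\pi(s)=\exp(-\int_{\tau_n}^s\Gamma)$ be the probability that $\tau_{n+1}>s$. Here, and on the right-hand sides below, all quantities are evaluated along $S(s-\tau_n)v(\tau_n)$. The function $\pi(s)e^{\lambda s}\EE(s)$ is absolutely continuous, so
\begin{align*}
\E\big[e^{\lambda(t\wedge\tau_{n+1})}\EE(t\wedge\tau_{n+1})\,\big|\,\mathcal F_n\big]
&=\pi(t)e^{\lambda t}\EE(t)+\int_{\tau_n}^t\pi(s)e^{\lambda s}\sum_Q\gamma_Q\EQ\EE^+\,ds\\
&=e^{\lambda\tau_n}\EE(\tau_n)+\int_{\tau_n}^t\pi(s)e^{\lambda s}(\LL\EE+\lambda\EE)\,ds.
\end{align*}
The conditional expectation of $\int_{\tau_n}^{t\wedge\tau_{n+1}}e^{\lambda s}(F-\beta)ds$ is $\int_{\tau_n}^t\pi(s)e^{\lambda s}(F-\beta)ds$. By \eqref{est:gen}, $\E[Y_{n+1}|\mathcal F_n]\leq Y_n$, and hence $\E Y_n\leq\EE(0)$. The two choices of $(\lambda,F)$ give
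\begin{align}
\E\int_0^{t\wedge\tau_n}\DD\,ds&\leq2\EE(0)+2\int_0^t\beta\,ds,\label{est:D:int}\\
\E\big[e^{\mu(t\wedge\tau_n)}\EE(t\wedge\tau_n)\big]&\leq\EE(0)+\int_0^te^{\mu s}\beta\,ds.\label{est:E:stop}
\end{align}

In the same way, $\Prob(\tau_{n+1}\leq t\,|\,\mathcal F_n)=\int_{\tau_n}^t\pi(s)\Gamma\,ds$ on $\{\tau_n<t\}$. Summing, and using \eqref{est:Gamma}, \eqref{est:D:int}, and $\beta\leq\frac12\nu^2\Lambda$, we get
\[
\E\,\#\{1\leq j\leq n:\tau_j\leq t\}=\E\int_0^{t\wedge\tau_n}\Gamma\,ds\leq2c_2\Big(\int_0^t\Lambda\,ds+\nu^{-2}\EE(0)\Big).
\]
The bound is independent of $n$, so $\tau_n\to\infty$ almost surely. Each update uses at most four readings, which proves \eqref{est:A:N} and \eqref{est:B:N}. Fatou's lemma in \eqref{est:E:stop} proves \eqref{est:A:err} and \eqref{est:B:err}. The long-time bounds follow from \eqref{est:energy} for Algorithm B, and from \eqref{est:enstrophy} and H\"older's inequality for Algorithm A.

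Finally, let $\sigma=0$. By the Markov property, the decay estimate may be restarted at any time. Hence $e^{\mu t}\EE(t)$ is a nonnegative right-continuous supermartingale, and its maximal inequality is \eqref{est:A:path}, or the analogue in $H$. By \eqref{est:D:int}, $\int_0^\infty\DD\,ds<\infty$ almost surely. By \eqref{def:clock}, the number of updates up to time $t$ is the largest $n$ with $e_1+\dots+e_n\leq\int_0^t\Gamma\,ds$. The strong law of large numbers shows that it is asymptotic to $\int_0^t\Gamma\,ds$, and \eqref{est:Gamma} gives the almost sure bounds on $N(t)/t$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:track}]
Run Algorithm A with $h=\pi$ and $v_0=\bar u$, and return $\hat v=v(T)$. By Proposition \ref{prop:nse}, as $u_0\to\bar u$ in $V$, the integral $\int_0^T\Lambda\,ds$ tends to a limit not exceeding $\nu T(\pi^{-4}+G^{4/3})$. For small $\rho$, \eqref{est:A:err} and \eqref{est:A:N} therefore give \eqref{def:track:eq}. The statement in $H$ follows in the same way from Algorithm B.
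\end{proof}

\subsection{Arbitrary strategies: Proof of Theorem \ref{thm:lower}}
Let $L$ be the linearization of \eqref{eq:nse} at $\bar u=\bar u_s$, and let $X$ be the space in which $\bar u$ is trackable. By Lemma \ref{lem:unstable}, there is a real $L$-invariant space $\UU$ of smooth fields, of dimension $n\geq cs^2$, such that
\begin{equation}\label{est:expand}
\nm{e^{TL}\phi}_X\geq44M\nm{\phi}_X,\qquad\phi\in\UU.
\end{equation}
We take $s$ so large that $n\geq4$. It suffices to prove that $\bar N>n/40$. Suppose not, and let $k=\lfloor n/4\rfloor$. We put a Gaussian prior on $\UU$, as is customary in information-based complexity \cite{TWW}, and use the reading errors to reduce to the linearized dynamics.

Let $Z$ be a standard Gaussian vector in $(\UU,\nm{\cdot}_X)$. For small $\epsilon>0$, take $u_0=\bar u+\epsilon Z$ and $\sigma=\epsilon/\sqrt B$, and apply the strategy of Definition \ref{def:track}. The event $\{\nm{Z}_X^2\leq10n\}$ has probability at least $0.9$. On this event $\nm{u_0-\bar u}_V\leq\rho$ for small $\epsilon$, and smooth dependence on smooth initial data gives
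\begin{equation}\label{est:lin}
\sup_{0\leq t\leq T}\nm{u(t)-\bar u-\epsilon e^{tL}Z}_{H^2}=O(\epsilon^2).
\end{equation}
The implied constant is uniform on the event and independent of $\epsilon$. Given such a $Z$, the second bound in \eqref{def:track:eq} is at most $11nM^2\epsilon^2$. By Markov's inequality, each of the events $N>k$ and $\nm{\hat v-u(T)}_X^2>110nM^2\epsilon^2$ has conditional probability at most $0.1$. Since $110<11^2$, \eqref{est:lin} shows that for small $\epsilon$ the event
\[
\mathcal G=\Big\{\nm{Z}_X^2\leq10n,\quad N\leq k,\quad\nm{\hat v-\bar u-\epsilon e^{TL}Z}_X\leq11M\epsilon\sqrt n\Big\}
\]
has probability at least $0.7$. If the strategy stops before $k$ readings, let it take further, unused readings at a fixed point. Then $\mathcal G$ is determined by $Z$, the seed, and the first $k$ readings.

Now run the same strategy in the \emph{linear experiment}, in which a reading at $(x,t)$ returns $\bar u(x)+\epsilon(e^{tL}Z)(x)+\zeta$. Fix the seed and a value of $Z$ with $\nm{Z}_X^2\leq10n$. By \eqref{est:lin}, the embedding $H^2\subset L^\infty$, and the chain rule for relative entropy, the relative entropy between the laws of the first $k$ readings in the two experiments is $O(k\epsilon^4/\sigma^2)=O(\epsilon^2)$. By Pinsker's inequality, $\mathcal G$ has probability at least $0.6$ in the linear experiment when $\epsilon$ is small.

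Let $\Pi$ be the $X$-orthogonal projection onto $\UU$. Put $\hat Z=\epsilon^{-1}(e^{TL}|_\UU)^{-1}\Pi(\hat v-\bar u)$ if $N\leq k$, and $\hat Z=0$ otherwise. By \eqref{est:expand}, $\nm{Z-\hat Z}_X\leq\sqrt n/4$ on $\mathcal G$.

On the other hand, condition in the linear experiment on the seed and the first $k$ readings. This determines $\hat Z$ and the points at which those readings were taken. The likelihood depends on $Z$ only through $2k\leq n/2$ linear functionals. By Bayes' formula, the orthogonal projection $Z'$ of $Z$ onto their common kernel is still a standard Gaussian, of dimension $n'\geq n/2$. For every fixed $a$ in that kernel,
\[
\Prob\big(\nm{Z'-a}_X^2\leq n/16\big)\leq e^{n/32}\,\E e^{-\nm{Z'-a}_X^2/2}\leq e^{n/32}2^{-n'/2}\leq e^{n/32}2^{-n/4}<0.6.
\]
Taking for $a$ the projection of $\hat Z$, we find $\Prob(\mathcal G)<0.6$, a contradiction.\qed

\subsection{Prescribed patterns: Proof of Theorem \ref{thm:fixed}}
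We place a small eddy where the pattern sees little of it. Choose a smooth divergence-free field $\Phi$, supported in the unit disc, with $\nm{\nabla\Phi}=1$ and $q:=\Phi\cdot\nabla\curl\Phi\not\equiv0$. For instance, its stream function may be a multiple of $x_1+x_2^3$ near the origin. Let $U=a\nabla^\perp\Delta q$, where $\nabla^\perp=(-\partial_2,\partial_1)$. Then
\[
-(\Phi\cdot\nabla\curl U,\curl\Phi)=(\curl U,q)=a\nm{\Delta q}^2.
\]
Since $q$ is nonzero and compactly supported, we can fix $a$ so that this equals $1+\nm{\Delta\Phi}^2$.

For real $s\geq1$, let $\Phi_s(\tau)$ solve the equations linearized at $U$, with unit viscosity and initial value $\Phi$, on the torus of side $2\pi s$. As in \eqref{eq:w:H1}, the derivative of $\nm{\nabla\Phi_s}^2$ at $\tau=0$ equals $2$. Energy estimates bound every Sobolev norm of $\Phi_s$ on $0\leq\tau\leq1$ independently of $s$. By the equation, they also bound the second derivative of $\nm{\nabla\Phi_s}^2$. Hence there is $\delta\in(0,1]$, independent of $s$, with
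\begin{equation}\label{est:eddy}
\nm{\nabla\Phi_s(\delta)}^2\geq1+\delta,\qquad\sup_{0\leq\tau\leq\delta}\nm{\Phi_s(\tau)}\leq C.
\end{equation}

For $z\in\T^2$, define
\[
\bar u_z(x)=\nu sU(s(x-z)),\qquad\phi_z(x,t)=\Phi_s(s(x-z),\nu s^2t),\qquad T=\frac{\delta}{\nu s^2}.
\]
Then $\bar u_z$ is a steady solution for the force $\nu A\bar u_z+P(\bar u_z\cdot\nabla)\bar u_z$, whose Grashof number is at most $c_3s^2$ for an absolute constant $c_3$. We take $s^2=G/c_3$, so that $T=c'/(\nu G)$. The field $\phi_z$ solves the equations linearized at $\bar u_z$. We may assume that $\E N<\infty$. By \eqref{est:eddy},
\[
\int_{\T^2}\E\sum_{j\leq N}|\phi_z(x_j,t_j)|^2dz\leq Cs^{-2}\,\E N.
\]
Fix $z$ for which the integrand is at most $Cs^{-2}\,\E N$.

We conclude by Le Cam's two-point argument (see \cite{Tsy}). Let $u^\pm$ be the solutions with initial values $\bar u_z\pm\epsilon\phi_z(0)$, and let $\sigma^2=\delta\epsilon^2/(2B)$. Let $\eta$ be the total variation distance between the two joint laws of the seed, the pattern, and the readings. As in \eqref{est:lin}, $u^+-u^-=2\epsilon\phi_z+O(\epsilon^2)$ in $C([0,T];H^2)$. Pinsker's inequality gives, as $\epsilon\to0$,
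\[
2\eta^2\leq\sigma^{-2}\,\E\sum_{j\leq N}|(u^+-u^-)(x_j,t_j)|^2\leq CBs^{-2}\,\E N+o(1).
\]
Every $\hat v\in V$ satisfies $\sum_\pm\nm{\hat v-u^\pm(T)}_V^2\geq\frac12\nm{u^+(T)-u^-(T)}_V^2$. Integrate this against the minimum of the two laws, which has mass $1-\eta$. Using \eqref{def:track:eq} with $M=1$ and \eqref{est:eddy}, we obtain
\[
2\epsilon^2(1+\delta/2)\geq2\epsilon^2\big(1+\delta-o(1)\big)(1-\eta).
\]
Thus $\eta\geq\delta/4-o(1)$. Letting $\epsilon\to0$ yields $B\,\E N\geq cs^2$, which is the first claim. For $B=C\nu G^{4/3}T=Cc'G^{1/3}$, it gives $\E N\geq cG^{2/3}$, and division by $T$ proves the second.\qed

\appendix

\section{Unstable modes of the Kolmogorov flow}\label{sect:app}

The following count is of the kind obtained by Liu \cite{Liu}. We derive it from Theorem \ref{thm:MS} because we need the orthogonality of the modes as well as their number.

\begin{Lem}\label{lem:unstable}
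Let $R$ be as in Theorem \ref{thm:MS}, and let $L$ be the linearization of \eqref{eq:nse} on $\T^2$ at $(\nu Rs\sin(sx_2),0)$. There are $c,\lambda_0>0$ such that, for all large integers $s$, $L$ has a real invariant space $\UU\subset V$ of smooth fields with $cs^2\leq\dim\UU<\infty$ and
\[
\nm{e^{tL}\phi}_X\geq e^{\lambda_0\nu s^2t}\nm{\phi}_X,\qquad\phi\in\UU,\quad t\geq0,\quad X\in\{H,V\}.
\]
\end{Lem}

\begin{proof}
For $\kappa\in\R^2$ with $\kappa_1>0$, consider on $2\pi$-periodic functions of $x_2$ the operator
\[
L_\kappa=\Delta_\kappa-i\kappa_1R\sin x_2\,(1+\Delta_\kappa^{-1}),\qquad\Delta_\kappa=(\partial_2+i\kappa_2)^2-\kappa_1^2.
\]
It has compact resolvent, and it depends continuously on $\kappa$ as a bounded map from $H^2$ to $L^2$. By Theorem \ref{thm:MS}, $L_{(\alpha,0)}$ has an eigenvalue with real part $2\lambda_0>0$. Isolated eigenvalues of finite multiplicity persist under such perturbations \cite[Chapter IV, \S3.5]{Kat}. Hence there is $0<r<\min\{\alpha,1/2\}$ such that, whenever $|\kappa-(\alpha,0)|<r$, the operator $L_\kappa$ has an eigenvalue $\lambda_\kappa$ with $\operatorname{Re}\lambda_\kappa\geq\lambda_0$ and a smooth eigenfunction $\varphi_\kappa$.

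For large $s$, this disc contains at least $cs^2$ points of $s^{-1}\Z^2$. For each of them, $e^{is\kappa\cdot x}\varphi_\kappa(sx_2)$ is periodic and mean-free. By scaling, it is the vorticity of a complex eigenfield $\phi_\kappa$ of $L$ with eigenvalue $\nu s^2\lambda_\kappa$. The Fourier support of $\phi_\kappa$ lies in $s\kappa+\{0\}\times s\Z$. These sets are pairwise disjoint since $2r<1$, and their elements have positive first coordinate since $r<\alpha$. The fields $\phi_\kappa$ and their complex conjugates are therefore mutually orthogonal in both $L^2$ and $H^1$. The real span of their real and imaginary parts has the required properties.
\end{proof}

\end{document}
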